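# Sharp Iteration and Preview Bounds for Value Iteration in the Linear Quadratic Regulator with Time-Varying Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value iteration (VI) for the discrete-time linear quadratic regulator with positive definite weights when a different model is used at every step. The nominal plant satisfies $\|[A\ B]\|\le M$ and lies at distance at least $\delta$ from unstabilizability, and the models deviate from it by at most $r<\delta$. For fixed $M>1$, fixed weight bounds and fixed $r/\delta$, the worst-case number of steps that VI needs, over all dimensions, is $(M^2-1+o(1))/(\delta^2-r^2)$ as $\delta\to0$. When the models are the true dynamics of a time-varying plant, running VI over this many future models gives a stabilizing and nearly optimal controller. For $r>0$ we prove a matching converse: no deterministic controller, even a nonlinear one with memory, can stabilize all such plants with asymptotically less preview. We also find the exact exponent of the worst-case size of the iterates. Finally, on any plant whose critical mode satisfies a simple condition, running estimates can cause exponentially larger errors than fixed estimates of the same accuracy.

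## I. Introduction

Value iteration (VI) and policy iteration (PI) are the basic recursions of approximate dynamic programming, and the linear quadratic regulator (LQR) is their standard test case. Convergence on the semidefinite cone is analyzed in [2], and robustness of PI to computational errors in [3]. In indirect data-driven control the model changes while the recursion runs [4]. Song, Wu and Iannelli [1] therefore considered VI and PI driven by a *running* estimate $(\hat A_i,\hat B_i)$. They give input-to-state stability (ISS) estimates for initial kernels near the optimal kernel $P^*$ and for small errors, with radii that are not explicit. This raises a quantitative question: how many steps does VI need, and how does this number depend on the size of time-varying model errors?

The explicit guarantees that we know of depend on $P^*$ or on controllability data. Relaxed dynamic programming and metric contraction give iteration counts proportional to $\|P^*\|/\lambda_{\min}(Q)$ [5], [6], and the recent local constants for PI in [7] also involve $P^*$. However, $\|P^*\|$ can be exponential in the controllability index [8]. The same recursion underlies receding-horizon control. There, sufficient horizons are obtained from bounds on the value function [9] or from uniform controllability [10]. For switched systems, controllers with a given preview are characterized by matrix inequalities [11]. None of these works gives a sharp horizon, or a matching lower bound that holds for every controller.

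We answer the question in terms of a norm bound $M$, the Hautus margin $\delta$ [12], [13], and the error level $r<\delta$. The weights are positive definite throughout. Consider the number

$$\frac{M^2-1}{\delta^2-r^2}.$$

For fixed $M>1$, fixed weight bounds and fixed $r/\delta$, as $\delta\to0$, it is the worst-case value over all dimensions of two quantities:

1. The number of most recent VI steps that determine the iterate within a factor of two. For $r=0$ this is the iteration complexity of VI. The standard bound, proportional to $\|P^*\|$, can be exponential in $\delta^{-2}$ on the same class.
2. For $r>0$, the number of future models that *any* deterministic controller must see in order to stabilize every time-varying plant within distance $r$ of the nominal one. VI attains this limit.

The upper bounds are explicit, non-asymptotic and independent of the dimension. They also give a global version of the ISS estimate for VI in [1]. In addition, we show that the distinction made in [1] between fixed and running estimates can separate polynomial from exponential sensitivity on a single plant.

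Several ingredients have precedents. Deriving observability from resolvent bounds by Fourier analysis in time is standard [14]. For $B=0$, the complex stability radius is known to protect against time-varying perturbations [15]. Our main estimate is of Carleman type and uses a variant of the Bargmann transform [16]. Shift plants appear as hard instances in [8], [17], and an unknown sign is used for a lower bound in [8]. Our extremal trajectories are built from the binomial states of [18].

Section II describes the setting, and Section III treats convergence. Section IV contains the robustness results and the lower bounds. Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\preceq$ is the semidefinite order. We write $a_+=\max\{a,0\}$. The standard basis vectors are $e_0,e_1,\dots$. All matrices are real.

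## II. Preliminaries and Problem Setting

Consider the plant and cost

$$x_{t+1}=Ax_t+Bu_t,\qquad \sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\tag{1}$$

with $x_t\in\mathbb R^n$ and $Q,R\succ0$. After scaling the cost, we may assume that

$$I\preceq Q\preceq\kappa I,\qquad I\preceq R\preceq\kappa I.\tag{2}$$

### A. Value Iteration with Estimates

For an estimate $(\hat A_i,\hat B_i)$ and a kernel $P\succeq0$, define

$$x^\top\hat{\mathcal T}_i(P)x:=\min_u\big\{x^\top Qx+u^\top Ru+(\hat A_ix+\hat B_iu)^\top P(\hat A_ix+\hat B_iu)\big\}.$$

The minimizer is $u=\hat K_i(P)x$, where $\hat K_i(P)=-(R+\hat B_i^\top P\hat B_i)^{-1}\hat B_i^\top P\hat A_i$. VI with running estimates [1, Algorithm 3] is the recursion

$$\hat P_{i+1}=\hat{\mathcal T}_i(\hat P_i),\qquad \hat P_0\succeq0.\tag{3}$$

We write $Z_i$ for the iterates obtained from $Z_0=0$.

Every composition of the maps $\hat{\mathcal T}_i$ is monotone and concave, because its quadratic form is a minimum of nondecreasing affine functions of $P$. Moreover, $\hat{\mathcal T}_i(P)\succeq I$, and $\hat{\mathcal T}_i(cP)\preceq c\hat{\mathcal T}_i(P)$ for $c\ge1$.

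We also use the following classical fact. If the estimates are exact and $(A,B)$ is stabilizable, then (3) converges to the unique positive semidefinite solution $P^*$ of the Riccati equation, and $Z_i$ increases to $P^*$.

### B. Plants and Admissible Errors

**Definition 1 (Plant class).** For $M\ge1$ and $\delta>0$, the class $\mathcal C(M,\delta)$ consists of all pairs $(A,B)$, of any dimensions, with $\|[A\ B]\|\le M$ and

$$|(zI-A^\top)q|^2+|B^\top q|^2\ge\delta^2|q|^2\qquad\text{for all } q\in\mathbb C^n,\ z\in\mathbb C,\ |z|\ge1.\tag{4}$$

The largest $\delta$ satisfying (4) is the distance from $(A,B)$ to the unstabilizable complex pairs. Every stabilizable plant belongs to some $\mathcal C(M,\delta)$.

**Definition 2 (Admissible estimates).** Let $\Delta_i:=[\hat A_i-A\ \ \hat B_i-B]$. The estimates are *$r$-admissible* if $\|\Delta_i\|\le r$ for all $i$. Their rate of variation is unrestricted.

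For $0\le r<\delta$, choose any $\eta\in(0,(\delta-r)/2]$ and set

$$\bar M=M+\delta,\qquad h=\delta^2-(r+\eta)^2,\qquad \gamma=\frac{\eta}{8\sqrt\kappa},$$

$$m=\Big\lceil\frac{\bar M}{\eta}\Big\rceil\Big\lceil2\log_2\frac{2\bar M}{\eta}\Big\rceil,\qquad L=m+2+\Big\lceil\frac{\bar M^2-1}{h}+\frac1\gamma\Big\rceil .$$

Note that $h\ge3\eta^2$. Our bounds are expressed through

$$\zeta_i=(m+4)(1+\gamma)^{L-i},\qquad \xi_i=\kappa\bar M^2(1+\gamma^{-1})\zeta_i,$$

$$p_i=\frac{16\kappa(m+4)}{\eta^2}\prod_{j=(L-i)_++1}^{L}(1+2\gamma+jh),\qquad \bar p=p_L .$$

Thus $\xi_i$ becomes small shortly after $L$ steps and decays geometrically. None of these constants depends on the dimensions.

In Section III and in Sections IV-A and IV-B, we assume that $(A,B)\in\mathcal C(M,\delta)$, that (2) holds, and that the estimates are $r$-admissible with $r<\delta$.

## III. Convergence Analysis of VI

### A. A Weighted Hautus Inequality

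We first convert (4) into an inequality for sequences. For $\alpha\in\mathbb R$ and $k\in\mathbb Z$, let

$$\mu_k=\int_{1+\gamma}^\infty s^{k+\alpha}e^{-s/h}\,ds,\qquad w_k=\frac1{\mu_k},\qquad s_k=\frac{w_k}{w_{k+1}},\qquad \tau_k=(k+\alpha+1)h .$$

**Lemma 1 (Weighted Hautus inequality).**

1. $s_k\ge\max\{1+\gamma,\tau_k\}$ and $0\le s_{k+1}-s_k\le h$.
2. If $\tau_k\le1-2h-h/\gamma$, then $s_k\le1+2\gamma$.
3. Every finitely supported sequence $q_k\in\mathbb R^n$ satisfies

$$\sum_kw_k\big(|q_{k+1}-A^\top q_k|^2+|B^\top q_k|^2\big)\ge(\delta^2-h)\sum_kw_k|q_k|^2 .\tag{5}$$

*Proof.* 1) Clearly $s_k=\mu_{k+1}/\mu_k\ge1+\gamma$. Integration by parts gives

$$\mu_{k+1}-\tau_k\mu_k=h(1+\gamma)^{k+\alpha+1}e^{-(1+\gamma)/h}>0,$$

so $s_k>\tau_k$. Comparing this identity at $k$ and $k+1$ yields $s_k(s_{k+1}-\tau_k-h)=(1+\gamma)(s_k-\tau_k)$. Equivalently,

$$s_{k+1}-s_k=h-\frac{(s_k-1-\gamma)(s_k-\tau_k)}{s_k}\le h.\tag{6}$$

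The Cauchy–Schwarz inequality gives $\mu_{k+1}^2\le\mu_k\mu_{k+2}$, that is, $s_{k+1}\ge s_k$.

2) The convex function $g(s)=(s-1-\gamma)(s-\tau_k)-hs$ is negative at $1+\gamma$. By (6) and item 1, it is nonpositive at $s_k$. If $s_k>1+2\gamma$, then $g(1+2\gamma)<0$, which forces $\tau_k>1-2h-h/\gamma$.

3) Put $f(z)=\sum_kw_kq_k\bar z^{\,k}$ with $z=\sqrt s\,e^{\mathrm i\vartheta}$. Let $\langle\cdot\rangle$ denote integration against $s^\alpha e^{-s/h}\,ds\,d\vartheta/(2\pi)$ over $s\ge1+\gamma$ and $0\le\vartheta<2\pi$. Orthogonality in $\vartheta$ gives, for any matrix $C$,

$$\langle|Cf|^2\rangle=\sum_kw_k|Cq_k|^2,\qquad \langle|zf|^2\rangle=\sum_kw_ks_k|q_k|^2,$$

$$\langle(zf)^*A^\top f\rangle=\sum_kw_kq_{k+1}^\top A^\top q_k .$$

Also, $\sum_kw_k|q_{k+1}|^2=\sum_kw_ks_{k-1}|q_k|^2$. Hence the left side of (5) equals

$$\big\langle|(zI-A^\top)f|^2+|B^\top f|^2\big\rangle-\sum_kw_k(s_k-s_{k-1})|q_k|^2 .$$

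Apply (4) to the first term and item 1 to the second. ∎

The margin $\delta^2$ is thus shared between two uses. A part $h$ lets the ratios $s_k$ climb from about $1$ to about $M^2$, which takes $(M^2-1)/h$ steps. The remainder absorbs the model errors.

### B. Exponential Forgetting

Fix $N\ge1$ and $x_N\in\mathbb R^n$. The optimal trajectory associated with $Z_N$ runs backward in the iteration index:

$$u_k=\hat K_k(Z_k)x_{k+1},\qquad x_k=\hat A_kx_{k+1}+\hat B_ku_k,\qquad k=N-1,\dots,0.\tag{7}$$

Let $V_k=x_k^\top Z_kx_k$ be its remaining cost.

**Lemma 2 (Decay along optimal trajectories).** We have $\|Z_N\|\le p_N$, and $V_j\le\zeta_{N-j+1}V_N$ for $1\le j\le N$.

The proof applies (5) to the costate of (7) and is given in Appendix A.

**Theorem 1 (Exponential forgetting of VI).** For every $i\ge1$:

1. $\|Z_i\|\le p_i\le\bar p$.
2. $Z_i\preceq\hat P_i\preceq(1+\xi_i\|\hat P_0\|)Z_i$ for every $\hat P_0\succeq0$.
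3. If $\hat P_0$ is obtained from zero by finitely many $r$-admissible steps, or is a limit of such kernels, then $\hat P_i\preceq e^{\xi_i}Z_i$.

*Proof.* Item 1 is part of Lemma 2.

For item 2, monotonicity gives the lower bound. For the upper bound, use the inputs (7), with $N=i$, in the problem with terminal kernel $\hat P_0$. Since $u_0=0$,

$$|x_0|^2\le\bar M^2|x_1|^2\le\bar M^2V_1\le\bar M^2\zeta_iV_i .$$

Therefore

$$\hat P_i\preceq(1+\bar M^2\zeta_i\|\hat P_0\|)Z_i,\tag{8}$$

which implies item 2.

For item 3, let $Z^{(j)}$ be the result of applying only the last $j$ steps to zero, so that $Z^{(i)}=Z_i$. Then $Z^{(j+1)}$ results from applying the last $j$ steps to $Q$. By (8), $Z^{(j+1)}\preceq(1+\kappa\bar M^2\zeta_j)Z^{(j)}$. Multiply these inequalities and use $\sum_{j\ge i}\kappa\bar M^2\zeta_j=\xi_i$. The case of limits follows by continuity. ∎

**Corollary 1 (Convergence of exact VI).** If $r=0$, then $\|P^*\|\le\bar p$, and for all $\hat P_0\succeq0$ and $i\ge1$,

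$$e^{-\xi_i}P^*\preceq\hat P_i\preceq(1+\xi_i\|\hat P_0\|)P^* .$$

This follows from Theorem 1, since $Z_i$ increases to $P^*$.

**Remark 1.** Fix $M$ and $\kappa$, let $\delta\le1$, and take $\eta=(\delta-r)/2$. For $\epsilon\in(0,1]$, we have $\xi_i\le\epsilon$ after

$$O\Big(\frac1{\delta^2-r^2}+\frac1{\delta-r}\ln\frac2{(\delta-r)\epsilon}\Big)$$

steps. The order $(\delta-r)^{-1}\ln(1/\epsilon)$ is necessary. For $\delta\le1/2$, take $A=1-\delta$, $B=0$ and the fixed estimate $\hat A=1-\delta+r$. The relative distance of $Z_i$ from its limit is then $\hat A^{2i}$. For $r=\delta$, the iterates in this example are unbounded.

## IV. Robustness Analysis of VI

### A. Robustness of the Kernels

**Theorem 2 (Global ISS of VI).** For every $\hat P_0\succeq0$ and $i\ge0$,

$$\|\hat P_i-P^*\|\le\bar p^{\,2}\xi_i\|\hat P_0-P^*\|+2\bar p^{\,7/2}\sum_{j=0}^{i-1}\xi_{i-1-j}\|\Delta_j\| .$$

In particular, $\hat P_i\to P^*$ whenever $\Delta_i\to0$.

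*Proof.* The kernel $P^*$ is a limit of iterates from zero under exact estimates, which are admissible. Hence $P^*$ and each $\hat{\mathcal T}_j(P^*)$ have norm at most $\bar p$.

Let $F$ be a composition of $l\ge0$ admissible steps. By Theorem 1, and trivially for $l=0$,

$$0\preceq F(P^*)-F(0)\preceq\bar p^{\,2}\xi_lI .$$

Let $P\succeq0$ and $c=\|P-P^*\|$. Since $P^*\succeq I$, we have $(1-c)_+P^*\preceq P\preceq(1+c)P^*$. Monotonicity and concavity place $F(P)-F(P^*)$ between $\pm c\,(F(P^*)-F(0))$. Thus

$$\|F(P)-F(P^*)\|\le\bar p^{\,2}\xi_l\|P-P^*\|.\tag{9}$$

Next, let $|x|=1$. The square roots of $x^\top P^*x$ and $x^\top\hat{\mathcal T}_j(P^*)x$ are minima over $u$ of two Euclidean norms. These norms differ by at most $\sqrt{\bar p}\,\|\Delta_j\|\,|(x,u)|$. By (2), both minimizers satisfy $|(x,u)|^2\le\bar p$. The square roots therefore differ by at most $\bar p\|\Delta_j\|$, and

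$$\|\hat{\mathcal T}_j(P^*)-P^*\|\le2\bar p^{\,3/2}\|\Delta_j\| .$$

Finally, let $F_j$ be the composition of steps $j,\dots,i-1$, with $F_i$ the identity. Then

$$\hat P_i-P^*=F_0(\hat P_0)-F_0(P^*)+\sum_{j=0}^{i-1}\big[F_{j+1}(\hat{\mathcal T}_j(P^*))-F_{j+1}(P^*)\big].$$

Apply (9) to each difference. ∎

Theorem 2 concerns the kernels. It does not assert that their gains stabilize $(A,B)$ while the errors are large.

### B. Robustness of the Closed Loop

Now let the admissible sequence be the true dynamics:

$$x_{t+1}=\hat A_tx_t+\hat B_tu_t.\tag{10}$$

**Definition 3 (Preview).** A controller has *preview $N$* if $u_t$ is a function of $t$, of $x_0,\dots,x_t$, and of the models $(\hat A_s,\hat B_s)$ with $s\le t+N$. The function is arbitrary and may depend on $A$, $B$ and $r$.

Given $P_0\succeq0$, VI defines such a controller by

$$S_t=\hat{\mathcal T}_{t+1}\circ\cdots\circ\hat{\mathcal T}_{t+N}(P_0),\qquad u_t=\hat K_t(S_t)x_t.\tag{11}$$

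**Theorem 3 (Stabilization by VI with finite preview).** Let $0<\epsilon\le1/16$, and let $H$ be the least integer with $\xi_H\le1/16$. Suppose that

$$2H(1+\|P_0\|)\,\xi_N\le\epsilon.\tag{12}$$

Then the closed loop (10)–(11) has the following properties.

1. $|x_t|^2\le2\bar p\,4^{-\lfloor t/H\rfloor}|x_0|^2$ for all $t$.
2. Its infinite-horizon cost is at most $1+2\epsilon$ times the least cost achievable with knowledge of the entire model sequence.

*Proof.* Let $W_t=\lim_{T\to\infty}\hat{\mathcal T}_t\circ\cdots\circ\hat{\mathcal T}_{t+T}(0)$. The limit exists by monotonicity and Theorem 1. It satisfies $I\preceq W_t\preceq\bar pI$ and $W_t=\hat{\mathcal T}_t(W_{t+1})$. No input sequence has cost below $x_0^\top W_0x_0$.

Theorem 1 also gives

$$e^{-\xi_N}W_{t+1}\preceq S_t\preceq e^{\xi_N\|P_0\|}W_{t+1}.$$

Write $U_t=x_t^\top W_tx_t$, and let $\ell_t$ be the closed-loop stage cost. Then

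$$\ell_t+U_{t+1}\le e^{\xi_N}x_t^\top\hat{\mathcal T}_t(S_t)x_t\le e^{\xi_N(1+\|P_0\|)}U_t\le(1+\epsilon)^{1/H}U_t,\tag{13}$$

where the last step uses (12) and $\ln(1+\epsilon)\ge\epsilon/2$. Iterating (13) gives

$$\sum_{s=t}^{t+H-1}\ell_s+U_{t+H}\le(1+\epsilon)U_t.\tag{14}$$

The left side of (14) is the cost of the closed-loop inputs in the $H$-step problem from $x_t$ with terminal kernel $W_{t+H}$. This problem has minimum $U_t$. Let $x^\circ$ be its optimal trajectory.

For a quadratic problem with affine constraints, the excess over the minimum equals the cost of the difference of the two trajectories. Hence

$$|W_{t+H}^{1/2}(x_{t+H}-x^\circ_{t+H})|^2\le\epsilon U_t .$$

Now apply Lemma 2 to the finite-horizon problems that define $W_t$. As their horizon tends to infinity, their first $H$ gains converge to those generating $x^\circ$. We obtain

$$|W_{t+H}^{1/2}x^\circ_{t+H}|^2\le\zeta_{H+1}U_t\le U_t/16 .$$

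The triangle inequality gives $U_{t+H}\le U_t/4$. Together with (13), this proves item 1. Summing (14) over $t=0,H,2H,\dots$ bounds the total cost by $(1+\tfrac43\epsilon)U_0$, which proves item 2. ∎

For $r=0$, condition (12) guarantees that the $N$-th VI kernel yields a stabilizing and nearly optimal static gain.

### C. Optimality of the Bounds

Fix $M$ and $\kappa$. The following quantities are worst cases over all dimensions, all plants in $\mathcal C(M,\delta)$, all weights satisfying (2), and all $r$-admissible sequences.

- $N_{\rm it}(\delta,r)$ is the least $N\ge1$ such that $Z_i\preceq2\,\hat{\mathcal T}_{i-1}\circ\cdots\circ\hat{\mathcal T}_{i-N}(0)$ always holds for $i\ge N$. For $r=0$, it is the least $N$ that guarantees $P^*\preceq2Z_N$.
- $N_{\rm pre}(\delta,r)$ is the least $N$ such that every nominal plant admits a controller with preview $N$ that keeps the state of (10) bounded, for every initial state and every admissible sequence.
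- $\Gamma(\delta,r)$ is the supremum of $\limsup_i\|\hat P_i\|$.

**Theorem 4 (Sharp iteration and preview complexity).** Fix $M>1$, $\kappa\ge1$ and $\theta\in[0,1)$, and let $r=\theta\delta$. As $\delta\to0$,

$$N_{\rm it}(\delta,r)=\frac{M^2-1+o(1)}{\delta^2-r^2},\qquad \ln\Gamma(\delta,r)=\frac{M^2\ln M^2-M^2+1+o(1)}{\delta^2-r^2}.$$

If $\theta>0$, then also

$$N_{\rm pre}(\delta,r)=\frac{M^2-1+o(1)}{\delta^2-r^2},$$

and the VI controller (11) with $P_0=0$ attains this value. For each $\delta$, all lower bounds come from one single-input plant of order $\lfloor M^2/\delta^2\rfloor$.

The proof is in Appendix B. It uses the following lemma, which turns an almost uncontrollable motion into a sequence of bad estimates.

**Lemma 3 (Growth of the iterates).** Let $q_0,\dots,q_N\in\mathbb R^n$ be nonzero and satisfy

$$|q_{k+1}-A^\top q_k|^2+|B^\top q_k|^2\le r^2|q_k|^2,\qquad 0\le k<N.\tag{15}$$

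Then there is a periodic $r$-admissible sequence, with errors of rank at most one, such that $\limsup_i\|\hat P_i\|\ge|q_N|^2/|q_0|^2$ for every $\hat P_0\succeq0$.

*Proof.* Take

$$\Delta_k=\frac{q_k}{|q_k|^2}\,\big[(q_{k+1}-A^\top q_k)^\top\ \ \ -q_k^\top B\big],$$

and repeat these $N$ errors periodically. Then $\|\Delta_k\|\le r$, $\hat A_k^\top q_k=q_{k+1}$ and $\hat B_k^\top q_k=0$. Therefore $P\succeq c\,q_kq_k^\top$ implies $\hat{\mathcal T}_k(P)\succeq c\,q_{k+1}q_{k+1}^\top$. Every period after the first starts from a kernel $\hat P_i\succeq I\succeq q_0q_0^\top/|q_0|^2$, and the claim follows. ∎

**Remark 2.** Since these errors have rank at most one, the formulas for $N_{\rm it}$ and $\Gamma$ also hold when $\Delta_i$ is measured in the Frobenius norm, the norm used in [1]. The lower bound on $N_{\rm pre}$ uses errors of higher rank and is proved for the induced norm only.

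### D. Comparison between Fixed and Running Estimates

We now fix one stabilizable plant and its weights, and let $\delta$ be the largest constant in (4). Let $\Gamma_{\rm fix}(r)$ and $\Gamma_{\rm run}(r)$ be the suprema of $\limsup_i\|\hat P_i-P^*\|$ over constant and over arbitrary $r$-admissible sequences, respectively. By Theorem 1, both are finite for $r<\delta$.

**Theorem 5 (The price of running estimates).**

1. There is $\nu>0$ such that $\Gamma_{\rm fix}(r)\le(\delta-r)^{-\nu}$ for all $r<\delta$ sufficiently close to $\delta$.
2. Suppose that equality holds in (4) at a real $z_0$ with $|z_0|>1$ and a real unit vector $y_0$ with $A^\top y_0\ne z_0y_0$. Then there is $c>0$ such that $\Gamma_{\rm run}(r)\ge\exp(c/\sqrt{\delta-r})$ for all $r<\delta$ sufficiently close to $\delta$.

*Proof.* 1) A fixed admissible estimate is stabilizable, so VI converges to the unique positive semidefinite solution of its Riccati equation. By the Tarski–Seidenberg theorem, $\Gamma_{\rm fix}$ is a semialgebraic function on $(0,\delta)$. A finite semialgebraic function of one variable grows at most polynomially at infinity [19, Section 2.6]. Apply this in the variable $1/(\delta-r)$.

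2) Put $C=z_0I-A^\top$, $a=Cy_0\ne0$ and $\epsilon=\delta^2-r^2$. Since $y_0$ minimizes the Rayleigh quotient, $(C^\top C+BB^\top)y_0=\delta^2y_0$. Define

$$y_k=y_0-\frac{k\epsilon}{z_0|a|^2}\,a,\qquad q_k=z_0^ky_k,\qquad 0\le k\le N:=\lfloor c_0/\sqrt\epsilon\rfloor .$$

After division by $z_0^{2k}$, the left side of (15) is

$$\Big|Cy_k-\frac{\epsilon a}{|a|^2}\Big|^2+|B^\top y_k|^2=\delta^2|y_k|^2-2\epsilon+O\big((k+1)^2\epsilon^2\big),$$

where the implied constant depends only on the plant.

Choose $c_0$ small, and then $\epsilon$ small. The remainder is then at most $\epsilon/2$, and $1/2\le|y_k|^2\le3/2$. The last display is therefore at most $(\delta^2-\epsilon)|y_k|^2$, so (15) holds. Lemma 3 gives $\Gamma_{\rm run}(r)\ge\tfrac12|z_0|^{2N}-\|P^*\|$, which implies the claim. ∎

## V. Examples

**The benchmark of [1].** There $B=I$, so (4) holds with $\delta=1$. After scaling the weights, Theorem 2 applies to every $\hat P_0\succeq0$ and every error sequence with $\sup_i\|\Delta_i\|<1$.

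**Fixed and running estimates.** Let

$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\2\end{bmatrix}.$$

For $q=(q^{(1)},q^{(2)})$ and every $z\in\mathbb C$, the left side of (4) is at least $|q^{(1)}|^2+3|q^{(2)}|^2$. Equality holds at $z=2$ and $q=(1,0)$. Thus $\delta=1$, and Theorem 5 applies.

For $\epsilon=1-r\le1/3$, the vectors $q_k=2^k(1,\,k\epsilon-\sqrt\epsilon/2)$ with $0\le k\le\epsilon^{-1/2}$ satisfy (15), because $(1-2\epsilon)^2+\epsilon\le r^2$. Running estimates can therefore produce

$$\limsup_i\|\hat P_i\|\ge\tfrac{12}{13}\,4^{\lfloor\epsilon^{-1/2}\rfloor}.$$

A fixed estimate, in contrast, has $|\hat B|\ge1$ and lies at distance at least $\epsilon$ from every uncontrollable pair. In an orthonormal basis starting with $\hat B/|\hat B|$, the subdiagonal entry of $\hat A$ thus has modulus at least $\epsilon$. Two-step deadbeat control then gives $\Gamma_{\rm fix}(r)=O(\epsilon^{-2})$.

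**VI and PI.** Take the plant (18) of Appendix B with $M>1$, small $\delta$ and identity weights. Its kernel $P^*$ is diagonal and its optimal gain is zero. Let $j_0=\lceil\delta^{-2}\rceil$ and

$$\hat A=A+\beta\,e_{n-1}e_{j_0}^\top,\qquad \beta=\prod_{j=j_0+1}^{n-1}(\delta\sqrt j)^{-1}.$$

The added entry closes a cycle of gain one, so $\hat A$ has the eigenvalue $1$. The policy evaluation equation $P=I+\hat A^\top P\hat A$ then has no solution. Hence PI, even when started at the optimal gain, breaks down under an error of size $\beta=e^{-\Theta(\delta^{-2})}$. On the same plant, VI is globally ISS at every error level below $\delta$.

## VI. Conclusion

For LQR problems with positive definite weights, the number $(M^2-1)/(\delta^2-r^2)$ is the asymptotic worst-case iteration count of VI under model errors of size $r<\delta$. For $r>0$, it is also the preview that any deterministic controller needs against time-varying errors of that size, so VI is asymptotically optimal in this respect. These sharpness statements concern the class $\mathcal C(M,\delta)$ with $M>1$, as $\delta\to0$ with $r/\delta$ fixed. Sharp bounds for each individual plant, and the extension to singular $Q$, remain open here.

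## Appendix

### A. Proof of Lemma 2

**Step 1: Weights.** Choose $\alpha$ so that $\tau_{N-m-1}=\bar M^2$. For $k\le N-L-1$, the definition of $L$ gives $\tau_k\le1-2h-h/\gamma$. Lemma 1 then shows that $w_k$ is decreasing and that

- $s_k\le1+2\gamma$ for $k\le N-L-1$;
- $s_{N-L-1+j}\le1+2\gamma+jh$ for $j\ge0$;
- $s_{N-m-1+j}\ge\bar M^2+jh$ for $j\ge0$.

Since $h\ge3\eta^2$, any $\lceil\bar M/\eta\rceil$ consecutive factors $1+jh/\bar M^2$ with $j\ge1$ have product at least $2$. Consequently,

$$\prod_{j=1}^m(1+jh/\bar M^2)\ge4\bar M^2/\eta^2.\tag{16}$$

**Step 2: Costate.** Let $q_k=Z_kx_k$ for $0\le k\le N$, and let $q_k=0$ otherwise. Note that $q_0=0$. For $0\le k<N$, put

$$\ell_k=V_{k+1}-V_k=x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k .$$

The optimality conditions are $q_{k+1}-\hat A_k^\top q_k=Qx_{k+1}$ and $\hat B_k^\top q_k=-Ru_k$. By (2),

$$|q_{k+1}-\hat A_k^\top q_k|^2+|\hat B_k^\top q_k|^2\le\kappa\ell_k,\qquad |x_{k+1}|^2\le\ell_k .$$

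Set $\ell_k=0$ for $k<0$, and define

$$y_k=\sqrt{w_k}\,|q_k|,\quad Y^2=\sum_ky_k^2,\quad E=\sum_{k=0}^{N-1}w_k\ell_k,\quad D=w_{(N-L)_+}V_N .$$

**Step 3: A bound on $Y$.** The residual $(|q_{k+1}-A^\top q_k|^2+|B^\top q_k|^2)^{1/2}$ is at most $\sqrt{\kappa\ell_k}+r|q_k|$ for $0\le k<N$. It is at most $\bar M|q_N|$ for $k=N$, and it vanishes otherwise. Since $\delta^2-h=(r+\eta)^2$, inequality (5) and Minkowski's inequality give

$$\eta Y\le\sqrt{\kappa E}+\bar My_N .$$

To bound $y_N$, use $|q_{k+1}|\le\bar M|q_k|+\sqrt{\kappa\ell_k}$. For $k=N-m-1+j$ with $1\le j\le m$, this gives

$$\bar My_{k+1}\le(1+jh/\bar M^2)^{-1/2}\big(\bar My_k+\sqrt{\kappa w_k\ell_k}\big).$$

Iterating, and using (16) and the Cauchy–Schwarz inequality, we get

$$\bar My_N\le\frac\eta2y_{N-m}+\sum_{k=N-m}^{N-1}\sqrt{\kappa w_k\ell_k}\le\frac\eta2Y+\sqrt{\kappa mD}.$$

Therefore

$$\eta Y\le2\sqrt\kappa\,\big(\sqrt E+\sqrt{mD}\big).\tag{17}$$

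**Step 4: A bound on $E$.** From $V_k\le|q_k||x_k|$, $|x_k|^2\le\ell_{k-1}$ and $w_k\le w_{k-1}$, we obtain $\sum_{k=1}^Nw_kV_k\le Y\sqrt E$. Summation by parts gives

$$E=\sum_{k=1}^{N-1}(w_{k-1}-w_k)V_k+w_{N-1}V_N .$$

For $k\le N-L$, we have $w_{k-1}-w_k\le2\gamma w_k$. In the remaining terms, bound $V_k$ by $V_N$. They then telescope to $D$. With (17),

$$E\le2\gamma Y\sqrt E+D\le\tfrac12E+\tfrac12\sqrt{mDE}+D .$$

Since $\sqrt{mDE}\le(E+mD)/2$, it follows that $E\le(m+4)D$.

**Step 5: Conclusion.** We have $w_{j-1}V_j\le E$. If $j-1\le N-L$, then $s_k\ge1+\gamma$ gives

$$V_j\le(m+4)(1+\gamma)^{-(N-L-j+1)}V_N=\zeta_{N-j+1}V_N .$$

Otherwise $\zeta_{N-j+1}\ge1$, and the same bound is trivial.

Finally, (17) yields $w_N|q_N|^2\le Y^2\le16\kappa(m+4)\eta^{-2}D$. By Step 1,

$$\frac{w_{(N-L)_+}}{w_N}=\prod_{k=(N-L)_+}^{N-1}s_k\le\prod_{j=(L-N)_++1}^L(1+2\gamma+jh).$$

Thus $|Z_Nx_N|^2\le p_N\,x_N^\top Z_Nx_N$ for every $x_N$, which means that $\|Z_N\|\le p_N$. ∎

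### B. Proof of Theorem 4

All statements below hold for sufficiently small $\delta$.

**Step 1: Upper bounds.** Take $\eta=\delta^{3/2}$. Then $h=(1+o(1))(\delta^2-r^2)$. The quantities $m$, $\gamma^{-1}\ln\xi_L$ and $\gamma^{-1}\ln H$ are all $O(\delta^{-3/2}\ln(1/\delta))$. In particular, $Lh\to M^2-1$.

Both $\xi_N\le\ln2$ and (12), with $P_0=0$ and fixed $\epsilon$, hold for some $N=L+o(\delta^{-2})$. Theorems 1 and 3 give the upper bounds on $N_{\rm it}$ and $N_{\rm pre}$. Moreover, $\Gamma\le\bar p$, and a Riemann sum gives

$$h\ln\bar p\to\int_1^{M^2}\ln s\,ds=M^2\ln M^2-M^2+1 .$$

**Step 2: The plant.** Let $n=\lfloor M^2/\delta^2\rfloor$, and define

$$Ae_0=0,\qquad Ae_j=\delta\sqrt j\,e_{j-1}\quad(1\le j<n),\qquad B=\delta\sqrt n\,e_{n-1}.\tag{18}$$

Then

$$AA^\top+BB^\top=\delta^2\operatorname{diag}(1,\dots,n)=A^\top A+\delta^2I .$$

Hence $\|[A\ B]\|\le M$, and the left side of (4) equals $\delta^2|q|^2+|(\bar zI-A)q|^2$. Thus $(A,B)\in\mathcal C(M,\delta)$.

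**Step 3: Slowly moving packets.** If $\theta=0$, set $v=1$. Otherwise define $v\in(0,1)$ by $\delta\sqrt{1-v}=r-2/n$. In both cases $v\to1-\theta^2$. Put

$$\psi_k=\sum_{j=0}^k\sqrt{\tbinom kjv^j(1-v)^{k-j}}\;e_j,\qquad a_k=\delta\sqrt{kv},$$

and let $\mathsf Se_j=\delta\sqrt{j+1}\,e_{j+1}$ for all $j\ge0$.

The $j$-th entry of $\mathsf S\psi_{k-1}$ is $\delta j/\sqrt{kv}$ times the $j$-th entry of $\psi_k$. The formula for the binomial variance therefore gives

$$|a_k\psi_k-\mathsf S\psi_{k-1}|^2=\frac{\delta^2}{kv}\,kv(1-v)=\delta^2(1-v).\tag{19}$$

Let $\omega=n^{2/3}$, and consider indices $k$ with $kv\le n-\omega-2$. Let $f_k$ be the restriction of $\psi_k$ to the coordinates $|j-kv|\le\omega$, normalized to unit length. Then $f_k\in\mathbb R^n$, $B^\top f_k=0$ and $A^\top f_k=\mathsf Sf_k$.

By Bernstein's inequality, the discarded binomial mass is at most $2e^{-n^{1/3}/3}$. Hence $|f_k-\psi_k|\le2e^{-n^{1/3}/6}$. Also $a_k\le M$, and $\mathsf S$ has norm at most $M/\sqrt v$ on the span of $e_0,\dots,e_{k-1}$.

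Define $d_k:=a_kf_k-A^\top f_{k-1}$. If $\theta=0$, then $f_k=e_k$ and $d_k=0$. If $\theta>0$, then (19) gives

$$|d_k|\le\delta\sqrt{1-v}+1/n=r-1/n.\tag{20}$$

The vector $d_k$ is supported in $[kv-\omega,\,kv+\omega+1]$.

Finally, set

$$b=\lceil(2\omega+2)/v\rceil,\qquad k_1=\lceil1/(v\delta^2)\rceil,\qquad k_2=k_1+Jb,$$

where $J$ is the largest integer with $k_2v\le n-\omega-2$. Then

$$b=o(\delta^{-2}),\qquad Jb=\frac{M^2-1+o(1)}{\delta^2-r^2}.\tag{21}$$

**Step 4: Lower bounds on $\Gamma$ and $N_{\rm it}$.** The vectors $q_l=a_{k_1+1}\cdots a_{k_1+l}\,f_{k_1+l}$, for $0\le l\le Jb$, satisfy (15). Lemma 3 gives an admissible sequence with

$$\limsup_i\ \ln\|Z_i\|\ge\sum_{k=k_1+1}^{k_2}\ln(kv\delta^2)=\frac{\int_1^{M^2}\ln s\,ds+o(1)}{\delta^2-r^2}.\tag{22}$$

This is the required lower bound on $\Gamma$.

Now let $N=N_{\rm it}$. Its definition and Theorem 1 give $\|Z_i\|\le2p_N$ for all $i\ge N$. Suppose that $N\le(M^2-1-c)/(\delta^2-r^2)$ for some fixed $c\in(0,M^2-1)$, along a sequence $\delta\to0$. With the parameters of Step 1,

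$$(\delta^2-r^2)\ln(2p_N)\le\int_{1+c}^{M^2}\ln s\,ds+o(1).$$

This contradicts (22).

**Step 5: Lower bound on $N_{\rm pre}$.** Let $\theta>0$. We move many packets at once and close a weak feedback loop whose sign the controller learns too late.

Define

$$\mathcal K_t=\{k:\ k_1<k\le k_2,\ k\equiv k_1-t \pmod b\}.$$

For signs $\sigma_0,\sigma_1,\ldots\in\{\pm1\}$, let $\hat B_t=B$ and

$$\hat A_t=A+\sum_{k\in\mathcal K_t}f_{k-1}d_k^\top+\begin{cases}\dfrac{\sigma_j}{n}\,f_{k_1+b-1}f_{k_1}^\top,&t=jb,\\[2mm]0,&\text{otherwise.}\end{cases}$$

Since $bv\ge2\omega+2$, the vectors $f_{k-1}$ with $k\in\mathcal K_t$ have disjoint supports, and so do the vectors $d_k$. The sum therefore has norm at most $\max_k|d_k|$. By (20), the sequence is $r$-admissible for every choice of signs.

For $k\in\mathcal K_t$ and every input $u_t$, we have

$$f_{k-1}^\top x_{t+1}=a_kf_k^\top x_t .$$

The only exception is $t=jb$ and $k=k_1+b$, where the term $\sigma_jf_{k_1}^\top x_t/n$ is added.

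Put $X_j^{(l)}=f_{k_1+lb}^\top x_{jb}$ for $0\le l\le J$, and let $g_l=\prod_{k=k_1+(l-1)b+1}^{k_1+lb}a_k$. Following the coordinates for $b$ steps gives

$$X_{j+1}^{(l-1)}=g_lX_j^{(l)}\quad(2\le l\le J),\qquad X_{j+1}^{(0)}=g_1X_j^{(1)}+\sigma_j\Lambda X_j^{(0)},\tag{23}$$

where $\Lambda=n^{-1}\prod_{k=k_1+1}^{k_1+b-1}a_k$. Since $a_{k_1+l}^2\ge1+lv\delta^2$ and $bv\delta^2\le1$,

$$\ln(n\Lambda)\ge\frac{v\delta^2b(b-1)}8=\Omega(n^{1/3}).$$

Hence $\Lambda\ge2$.

Fix any controller with preview $N\le(J-1)b$, and let $x_0=f_{k_1}$, so that $X_0^{(0)}=1$. We claim that $X_j^{(1)}$ depends only on $\sigma_0,\dots,\sigma_{j-1}$.

If $j\le J-1$, then (23) shows that $X_j^{(1)}$ is determined by $x_0$. If $j>J-1$, it is a fixed multiple of $X_{j-J+1}^{(J)}$, and hence is determined by the state at time $(j-J+1)b$. That state depends only on models with index at most $(j-J+1)b-1+N<jb$. This proves the claim. By (23) and induction, $X_j^{(0)}$ also depends only on $\sigma_0,\dots,\sigma_{j-1}$.

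We can therefore choose the signs successively so that $\sigma_jX_j^{(0)}X_j^{(1)}\ge0$. Then (23) gives $|X_{j+1}^{(0)}|\ge2|X_j^{(0)}|$, so $|x_{jb}|\ge2^j$ for all $j$. The controller fails to keep the state bounded. Thus $N_{\rm pre}>(J-1)b$, and (21) completes the proof. ∎
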